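# Phase Portraits at Undesirable Equilibria and the Choice of Control Barrier Function: Conjugacy and Sharp Conditions on the Class-K Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based controllers built from a control barrier function (CBF) $h$ and a class-$\mathcal K$ function $\alpha$ can create undesirable equilibria on the boundary of the safe set. For safety filters, Chen, Mestres, Cortés and Dall'Anese showed that all but one of the Jacobian eigenvalues at such a point are unchanged within an equivalence class of CBFs. We study the nonlinear dynamics in the safe set, for general strongly convex, strictly feasible controllers and with no equivalence class. We show that: (i) asymptotic stability of an undesirable equilibrium never depends on $(h,\alpha)$; (ii) for $C^2$ barriers, under linear independence and strict complementarity of the constraints, the local phase portrait is independent of $h$ up to topological conjugacy whenever solutions of $\dot z=-\alpha(z)$ decay exponentially, even at nonhyperbolic equilibria; and (iii) in dimension $n\ge3$, this decay condition is necessary and sufficient for Lyapunov stability of undesirable equilibria to be independent of $h$ for all smooth safety filters. In dimension two, the exact condition in (iii) is $\liminf_{s\downarrow0}\alpha(s)/s^{3/2}>0$.

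**Keywords:** control barrier functions, safety filters, topological conjugacy, Lyapunov stability.

## 1 Introduction

A CBF turns the requirement of staying in a safe set into an affine constraint on the input. Adding this constraint to a convex program gives safety filters, quadratic programs that also contain a control Lyapunov function (CLF-CBF QPs), and their input-constrained variants [2]. The constraint can create equilibria that the original system does not have. A safe set admits many pairs $(h,\alpha)$, so a designer needs to know whether a different pair can change the behavior near these equilibria.

### Literature Review

Undesirable equilibria are studied in [3,4]. They can be asymptotically stable, and they can form a continuum [5]. Jacobian-based stability tests for quadratic programs with several CBFs appear in [6,7]. The recent papers [8,9,10] analyze linear systems with affine CBFs.

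The closest work is [1]. It proves, for a general optimization-based controller, that the equilibria and the vector field on the boundary do not depend on the pair. Its stability result [1, Prop. 5.2] concerns safety filters: if two $C^2$ CBFs satisfy a relation between their Hessians, the Jacobians at an undesirable equilibrium share all eigenvalues except $-\alpha'(0)$. To our recollection, an earlier arXiv version also treats Jacobians of CLF-CBF QPs. Other designs are left for future work. Eigenvalues do not decide stability in critical cases, and with input constraints the Jacobian need not exist.

Our positive results use classical ideas. The result on asymptotic stability is an application of the Seibert–Florio reduction principle [11,12]. For a smooth closed loop with $\alpha'(0)>0$, conjugacy is of the kind given by the reduction theorems of Shoshitaishvili [13] and Palis–Takens [14]. To allow nonsmooth controllers and nonuniform decay, we adapt Palmer's method [15]. The planar estimate parallels nonoscillation criteria for Riccati equations [16], and our counterexamples use saddle-passage estimates familiar from perturbed heteroclinic cycles [17].

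### Statement of Contributions

All stability notions are taken relative to the safe set.

- Under the standing assumptions of [1] alone, asymptotic stability of an undesirable equilibrium is independent of the pair (Theorem 4.2). Here $h$ is only $C^1$, $\alpha$ is only continuous, and solutions may be nonunique.

- For $C^2$ barriers and linearly independent active constraints, we give three conditions under each of which the closed loop is locally conjugate to the product of the boundary dynamics and $\dot z=-\alpha(z)$ (Theorem 4.6). For safety filters, exponential decay of $z$ suffices. The eigenvalue result of [1] extends to all $C^2$ CBFs and to all controllers satisfying linear independence and strict complementarity (Corollary 4.4).

- We determine exactly which $\alpha$ make Lyapunov stability of undesirable equilibria independent of $h$ for all smooth safety filters in a given dimension (Theorem 5.4). The answers for $n=2$ and $n\ge3$ differ. For $n\ge3$, the same condition characterizes independence of the local phase portrait. The counterexamples are explicit, and polynomial for $n\ge5$.

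## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. An extended class-$\mathcal K_\infty$ function is an increasing homeomorphism of $\mathbb R$ that fixes $0$.

A *solution* of a differential equation on a set is a $C^1$ curve in that set satisfying the equation. A compact set $K$ is *stable* if, for each $\varepsilon>0$, all solutions starting close enough to $K$ remain within distance $\varepsilon$ of it. It is *asymptotically stable* if, in addition, all solutions on $[0,\infty)$ starting close enough to $K$ converge to it.

Two systems are *locally conjugate* at given equilibria if there is a homeomorphism between relatively open neighborhoods that matches the equilibria and that, together with its inverse, maps solutions to solutions without changing time. Local conjugacy preserves stability.

### 2.2 Control Barrier Functions

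Consider $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $f,g$ of class $C^1$. Fix a safe set $\mathcal S$.

**Definition 1 (Strict CBF Pair).** Let $h$ be $C^1$ with $\mathcal S=\{h\ge0\}$, and let $\alpha$ be of extended class $\mathcal K_\infty$. The pair $(h,\alpha)$ is *strict* if for every $x\in\mathcal S$ some $u$ satisfies $\nabla h(x)^\top(f(x)+g(x)u)+\alpha(h(x))>0$.

For a strict pair, $\partial\mathcal S=\{h=0\}$, the gradient $\nabla h$ does not vanish there, and the restriction of $\nu=\nabla h/\|\nabla h\|$ to $\partial\mathcal S$ is independent of $h$ [1, Lemmas 2.1 and 2.2].

In [1], $h_1$ and $h_2$ are called equivalent if there are $\zeta>0$ and a vector field $\tilde\zeta$ on $\partial\mathcal S$ such that
$$\nabla h_2=\zeta\nabla h_1,\qquad H_{h_2}=\zeta H_{h_1}+\nabla h_1\tilde\zeta^\top+\tilde\zeta\nabla h_1^\top\qquad\text{on }\partial\mathcal S,$$
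where $H_h$ is the Hessian. This relation turns out to impose no restriction.

**Lemma 2.1 (There Is Only One Equivalence Class).** *Any two $C^2$ strict CBFs of $\mathcal S$ are equivalent.*

*Proof.* On $\partial\mathcal S$ we have $\nabla h_2=\zeta\nabla h_1$, where $\zeta=\|\nabla h_2\|/\|\nabla h_1\|$ is $C^1$. Tangential differentiation shows that $M=H_{h_2}-\zeta H_{h_1}$ maps tangent vectors to normal vectors. Hence $(I-\nu\nu^\top)M(I-\nu\nu^\top)=0$. Since $M$ is symmetric, this gives $M=\nu c^\top+c\nu^\top$ with $c=M\nu-\frac12(\nu^\top M\nu)\nu$. Take $\tilde\zeta=c/\|\nabla h_1\|$. ∎

The restriction that does matter concerns $\alpha$.

**Definition 2 (Decay Rate).** Set
$$\tau_\alpha(s)=\int_s^1\frac{dz}{\alpha(z)},\qquad \rho(\alpha)=\liminf_{s\downarrow0}\frac{\log(1/s)}{\tau_\alpha(s)}\in[0,\infty].$$

Solutions of $\dot z=-\alpha(z)$ are unique in forward time because $\alpha$ is increasing, and $\tau_\alpha(s)$ is the time needed to go from $1$ to $s$. Thus $\rho(\alpha)>0$ means that they decay exponentially. If $\alpha'(0)$ exists, then $\rho(\alpha)=\alpha'(0)$.

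**Lemma 2.2 (Fast and Slow Decay).**

1. *Let $\dot\sigma=-\alpha(\sigma)$ with $\sigma(0)\in(0,1]$. If $\gamma=0$ or $0<\gamma<\rho(\alpha)$, then $e^{\gamma t}(\sigma(t)+\alpha(\sigma(t)))\to0$ as $t\to\infty$.*
2. *If $\rho(\alpha)=0$, then for every $T>0$ there are arbitrarily small $\varepsilon>0$ with $\int_{\varepsilon^2}^{\varepsilon}dz/\alpha(z)>T\log(1/\varepsilon)$.*

*Proof.* In (1), the case $\gamma=0$ is clear. Otherwise choose $\gamma'\in(\gamma,\rho(\alpha))$. While $\sigma(t)>0$ we have $\tau_\alpha(\sigma(t))\ge t$, so $\sigma(t)\le e^{-\gamma't}$ for large $t$. By monotonicity, also $\alpha(\sigma(t))\le\int_{t-1}^t\alpha(\sigma)\le\sigma(t-1)$.

If (2) fails, the reverse inequality holds for some $T$ and all $\varepsilon\le\varepsilon_1<1$. Sum it over those $\varepsilon=s^{1/2},s^{1/4},\dots$ that are at most $\varepsilon_1$. This gives $\tau_\alpha(s)\le T\log(1/s)+\tau_\alpha(\varepsilon_1^2)$, so $\rho(\alpha)\ge1/T$. ∎

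## 3 Problem Statement

We use the general controller of [1]. Let $\omega=(u,\delta)$, where $\delta$ collects auxiliary variables, and consider
$$\min_\omega\ \ell(x,\omega)\quad\text{s.t.}\quad \ell_i(x,\omega)\le0\ \ (1\le i\le q),\qquad p^\top(f(x)+g(x)u)+a\ge0. \tag{1}$$
The parameters are $(x,p,a)$. Let $v_{(h,\alpha)}(x)$ be the optimal $u$ for $(p,a)=(\nabla h(x),\alpha(h(x)))$, and let $v(x)$ be the optimal $u$ when the last constraint is removed.

**Assumption 1 (Smoothness and Convexity).** The functions $\ell,\ell_i,\nabla_\omega\ell,\nabla_\omega\ell_i$ are $C^1$. For each $x$, the function $\ell(x,\cdot)$ is strongly convex and each $\ell_i(x,\cdot)$ is convex.

**Assumption 2 (Strict Feasibility).** For each $x\in\mathcal S$, some $\omega$ satisfies all constraints defining $v_{(h,\alpha)}(x)$ strictly.

Both assumptions are in force for every pair below. The *filtered system* is
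$$\dot x=X(x):=f(x)+g(x)v_{(h,\alpha)}(x),\qquad x\in\mathcal S, \tag{2}$$
and the unfiltered vector field is $X_0=f+gv$. An equilibrium $x_*$ of (2) is *undesirable* if $X_0(x_*)\ne0$. A *safety filter* is the case with no $\delta$, $q=0$ and $\ell=\frac12u^\top G(x)u$, where $G$ is positive definite and the nominal controller is absorbed into $f$.

The minimizer $\omega(\pi)$ of (1) is continuous on the open set of parameters $\pi=(x,p,a)$ at which (1) is strictly feasible. To see this, let $\pi_j\to\pi$. Strictly feasible points are dense in the feasible set at $\pi$, so there are points $\omega_j\to\omega(\pi)$ feasible at $\pi_j$. Suppose $\|\omega(\pi_j)-\omega_j\|\ge\varepsilon$ along a subsequence. The point at distance $\varepsilon$ from $\omega_j$ on the segment to $\omega(\pi_j)$ is feasible and costs no more than $\omega_j$. A limit of these points would be a second minimizer at $\pi$, which is impossible. In particular $X$ is continuous, and so is $X_0$ by the same argument.

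We address two questions.

1. Which features of the nonlinear dynamics near an undesirable equilibrium are independent of $(h,\alpha)$?
2. For which $\alpha$ can a change of $h$ turn a stable undesirable equilibrium into an unstable one?

## 4 Impact of the CBF Pair on Stability and Phase Portraits

We first reduce asymptotic stability to the boundary (Theorem 4.2). We then write the closed loop in local coordinates (Lemma 4.3) and decouple it (Theorem 4.6).

Let $\Gamma=\{x\in\partial\mathcal S:\nu(x)^\top X_0(x)<0\}$, a set that does not depend on the pair. The next lemma restates facts from [1, Section 4] in the form we need.

**Lemma 4.1 (Active Region).** *Every undesirable equilibrium lies in $\Gamma$. The identity $\nabla h^\top X=-\alpha(h)$ holds on*
$$\mathcal A=\{x\in\mathcal S:\nabla h^\top X_0+\alpha(h)<0\},$$
*which is relatively open and meets $\partial\mathcal S$ in $\Gamma$. The restriction of $X$ to $\partial\mathcal S$ is independent of the pair.*

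*Proof.* Outside $\mathcal A$, the unfiltered minimizer satisfies the CBF constraint, so $X=X_0$. If the CBF constraint is slack at the filtered minimizer, convexity makes that point the unfiltered minimizer, so $x\notin\mathcal A$. The constraint is therefore active on $\mathcal A$. An undesirable equilibrium lies in $\mathcal A$ and hence satisfies $\alpha(h(x_*))=0$. On $\partial\mathcal S$, dividing the constraint by $\|\nabla h\|$ gives the parameters $(x,\nu(x),0)$ for every pair. ∎

Thus $X$ is tangent to $\Gamma$. We call $\dot x=X(x)$, $x\in\Gamma$, the *boundary system*. It is the same for all pairs.

**Theorem 4.2 (Asymptotic Stability Is Independent of the Pair).** *A compact set $K\subset\Gamma$ is asymptotically stable for (2) if and only if it is asymptotically stable for the boundary system. In particular, an undesirable equilibrium is asymptotically stable for all pairs or for none.*

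*Proof.* Necessity is immediate. For sufficiency, let $d$ be the distance to $K$. Choose $\varepsilon_0$ so that $\mathcal N=\{x\in\mathcal S:d(x)\le\varepsilon_0\}$ lies in $\mathcal A$ and all boundary solutions on $[0,\infty)$ starting in $\mathcal N$ converge to $K$. Since $X$ is continuous and $\mathcal N$ is compact, the Arzelà–Ascoli theorem lets us extract locally uniform limits of solutions in $\mathcal N$, and these limits are solutions.

We claim that every boundary solution $\xi:(-\infty,0]\to\mathcal N$ has $\xi(0)\in K$. Otherwise, stability of the boundary system gives $c>0$ with $d(\xi(t))\ge c$ for all $t\le0$. A limit of the translates $\xi(\cdot-j)$ is then a boundary solution in $\mathcal N$ with $d\ge c$ on $[0,\infty)$. This contradicts the choice of $\varepsilon_0$.

Suppose $K$ is unstable for (2). Then there are $\varepsilon\in(0,\varepsilon_0]$ and solutions $x_j$ with $d(x_j(0))\to0$ that first reach $d=\varepsilon$ at times $t_j$. On $[0,t_j]$ we have $0\le h(x_j(t))\le h(x_j(0))\to0$, so any limit is a boundary solution. If $(t_j)$ has a bounded subsequence, a limit starts in $K$ and reaches $d=\varepsilon$, contradicting boundary stability. Otherwise, a limit of $x_j(t_j+\cdot)$ contradicts the claim.

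So $K$ is stable, and solutions starting near it stay in $\mathcal N$. Along them $\dot h=-\alpha(h)$, hence $h\to0$. If such a solution had $d(x(t_j))\ge\varepsilon>0$ with $t_j\to\infty$, a limit of $x(t_j+\cdot)$ would again contradict the claim. ∎

The theorem also covers limit cycles and compact continua of equilibria in $\Gamma$.

For finer properties, fix an undesirable equilibrium $x_*$. Let $\mathcal I$ be the set of constraints of (1), including the last, that are active at the minimizer for $\pi_*=(x_*,\nu(x_*),0)$.

**Definition 3 (Regular Equilibria).** The equilibrium $x_*$ is *regular* if the $\omega$-gradients of the constraints in $\mathcal I$ are linearly independent. The multipliers are then unique, and $\mathcal I_+$ denotes the constraints with positive multipliers. The equilibrium is *strictly regular* if it is regular and $\mathcal I_+=\mathcal I$.

These conditions do not involve the pair, and they hold automatically for the two standard designs.

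- For any controller, $\nabla h^\top(X-X_0)>0$ at $x_*$, so $g^\top\nabla h\ne0$ there. The CBF multiplier is positive, since otherwise the minimizer would solve the unfiltered problem. Hence *every undesirable equilibrium of a safety filter is strictly regular*.
- For the CLF-CBF QP, $\ell=\frac12u^\top Gu+\frac c2\delta^2$ with $c>0$, and $\ell_1=\nabla V^\top(f+gu)+W(x)-\delta$. If $W(x_*)>0$, the CLF multiplier is $c\delta\ge cW(x_*)>0$. The gradients $(g^\top\nabla V,-1)$ and $(g^\top\nabla h,0)$ are independent, so $x_*$ is strictly regular.

Let the columns of $E$ be an orthonormal basis of the tangent space of $\partial\mathcal S$ at $x_*$. For $h\in C^2$, use the local coordinates $y=E^\top(x-x_*)$ and $z=h(x)$. By Lemma 4.1, system (2) becomes
$$\dot y=Y(y,z),\qquad\dot z=-\alpha(z),\qquad z\ge0. \tag{3}$$
The boundary field $F(y):=Y(y,0)$ is independent of the pair.

**Lemma 4.3 (Local Structure of the Closed Loop).** *Let $x_*$ be regular. There are matrices $A_J$, indexed by $\mathcal I_+\subset J\subset\mathcal I$ and common to all pairs with $h\in C^2$, such that each such pair has the following properties.*

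1. *Near the origin, $\|Y(y,z)-F(y)\|\le C(z+\alpha(z))$ for some $C$.*
2. *Given a matrix $B$ and $L>\max_J\|A_J-B\|$, for all small $r>0$ and all $z\in[0,r]$ the map $y\mapsto Y(y,z)-By$ is $L$-Lipschitz on $\|y\|\le r$.*
3. *If $x_*$ is strictly regular, then $Y(y,z)=\hat Y(y,z,\alpha(z))$ with $\hat Y\in C^1$, and the only matrix $A_J$ is $DF(0)$.*

*Proof.* We use the standard sensitivity argument [18]. For each $J$, write the Karush–Kuhn–Tucker equations of (1), imposing the constraints in $J$ as equalities and dropping the others. The minimizer and multipliers at $\pi_*$ solve them. Their Jacobian is invertible there, because the Hessian of the Lagrangian is positive definite and the constraint gradients are independent. The implicit function theorem gives a locally unique $C^1$ solution, with primal part $\omega_J(\pi)$.

The true minimizer is continuous in $\pi$. By linear independence, so are its multipliers. For $\pi$ near $\pi_*$, its active set $J$ therefore satisfies $\mathcal I_+\subset J\subset\mathcal I$, and $\omega(\pi)=\omega_J(\pi)$.

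Now substitute $\pi=(x,\nu(x),s/\|\nabla h(x)\|)$ with $x=x(y,z)$. This is a $C^1$ function of $(y,z,s)$, and it is independent of the pair when $z=s=0$. Evaluating $E^\top(f+gu)$ at $\omega(\pi)$ and at $\omega_J(\pi)$ gives a continuous function $\hat Y$ and $C^1$ functions $\hat Y_J$. At each point $\hat Y$ equals some $\hat Y_J$, and $Y(y,z)=\hat Y(y,z,\alpha(z))$. Put $A_J=D_y\hat Y_J(0)$.

A continuous selection of finitely many $L$-Lipschitz functions on a convex set is $L$-Lipschitz [19, Section 4.1]. Applying this to $\hat Y$ gives (1). Applying it to $y\mapsto\hat Y(y,z,s)-By$, and using continuity of $D_y\hat Y_J$, gives (2). In (3) there is only one set $J$. ∎

**Corollary 4.4 (Spectrum for General Controllers).** *If $x_*$ is strictly regular, $h\in C^2$ and $\alpha'(0)$ exists, then*
$$\det(sI-DX(x_*))=(s+\alpha'(0))\det(sI-DF(0)).$$

*Proof.* The matrix $DX(x_*)$ is similar to the Jacobian of (3) at the origin. That Jacobian exists by Lemma 4.3(3) and is block triangular. ∎

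This contains [1, Prop. 5.2]. To go beyond the linearization, we remove the dependence of $Y$ on $z$.

For a matrix $M$ with no eigenvalue on the imaginary axis, let $P_s,P_u$ be its stable and unstable spectral projections. Set $\mathcal G(t)=e^{Mt}P_s$ for $t\ge0$ and $\mathcal G(t)=-e^{Mt}P_u$ for $t<0$, and let $\kappa(M)=\int_{\mathbb R}\|\mathcal G\|$. For bounded continuous $R$, the convolution $\mathcal G*R$ is the only solution of $\dot\xi=M\xi+R$ that is bounded on $\mathbb R$.

**Lemma 4.5 (Decoupling).** *Let $0<r\le1$. Let $Q:\mathbb R^{n-1}\times[0,r]\to\mathbb R^{n-1}$ be continuous and $L$-Lipschitz in $y$, with $\|Q(y,z)-Q(y,0)\|\le C(z+\alpha(z))$. Suppose that $\gamma=0$ or $0<\gamma<\rho(\alpha)$, that $B+\gamma I$ has no eigenvalue on the imaginary axis, and that $L\kappa(B+\gamma I)<1$. Then a homeomorphism $(y,z)\mapsto(\Phi_z(y),z)$, with $\Phi_0$ the identity, conjugates*
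$$\dot y=By+Q(y,z),\ \ \dot z=-\alpha(z)\qquad\text{to}\qquad\dot y=By+Q(y,0),\ \ \dot z=-\alpha(z).$$

*Proof.* Let $\sigma(t)=r$ for $t\le0$, and let $\dot\sigma=-\alpha(\sigma)$ for $t>0$. Put $t(z)=\int_z^rds/\alpha(s)$, so that $\sigma(t(z))=z$. Consider
$$\dot y=By+Q(y,\sigma(t)),\qquad\qquad\dot{\bar y}=B\bar y+Q(\bar y,0). \tag{4}$$
Both equations have unique solutions on all of $\mathbb R$, depending continuously on initial data. We construct a bijection between their solutions, and define $H_t$ by $H_t(y(t))=\bar y(t)$ for matched solutions.

*Case $t(0)<\infty$.* The two equations coincide for $t\ge t(0)$. Match the solutions that agree there. Then $H_t$ and $H_t^{-1}$ are jointly continuous in time and space, and equal the identity for $t\ge t(0)$.

*Case $t(0)=\infty$.* Match $y$ and $\bar y$ if $\xi=e^{\gamma t}(\bar y-y)$ is bounded on $\mathbb R$. Take $\mathcal G$ and $\kappa$ for $M=B+\gamma I$. Given $y$, finding a match amounts to finding a bounded continuous $\xi$ with
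$$\xi=\mathcal G*R_\xi,\qquad R_\xi(t)=e^{\gamma t}\big[Q(y(t)+e^{-\gamma t}\xi(t),0)-Q(y(t),\sigma(t))\big].$$
We have $\|R_\xi\|\le L\|\xi\|+b$ pointwise, where $b=Ce^{\gamma t}(\sigma+\alpha(\sigma))$. By Lemma 2.2(1), $b$ is bounded on $\mathbb R$ and tends to zero at $+\infty$. The map $\xi\mapsto\mathcal G*R_\xi$ is a contraction in the supremum norm, with constant $L\kappa$. So each $y$ has exactly one match, and
$$\|\xi\|_\infty\le\kappa\|b\|_\infty/(1-L\kappa). \tag{5}$$
Exchanging the two equations in (4) shows that each $\bar y$ also has exactly one match.

To prove continuity, let $y_j(0)\to y(0)$. By (5), the points $\bar y_j(0)$ are bounded. Any limit point of them starts a solution that satisfies (5) with respect to $y$, and this solution must be the match of $y$. Thus $H_0$ is continuous, and likewise $H_0^{-1}$. Composing with the solution maps of (4) gives joint continuity of $H_t$ and $H_t^{-1}$.

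Let $\Delta(t)$ be the supremum of $\|\xi(t)\|$ over all matched pairs. This function is bounded and lower semicontinuous, and $\Delta\le\|\mathcal G\|*(L\Delta+b)$. The reverse Fatou lemma gives
$$\limsup_{t\to\infty}\Delta(t)\le L\kappa\limsup_{t\to\infty}\Delta(t),$$
so $\Delta(t)\to0$. Since $\gamma\ge0$, both $H_t$ and $H_t^{-1}$ tend uniformly to the identity.

*Conclusion.* In both cases, set $\Phi_z=H_{t(z)}$ for $z>0$ and $\Phi_0=\mathrm{id}$. The map $(y,z)\mapsto(\Phi_z(y),z)$ and its inverse are continuous, including at $z=0$. A solution starting at height $z>0$ has height $\sigma(t(z)+t)$ at time $t$. After this time shift, the map replaces its $y$-component by the matched solution of (4). On $z=0$ the two systems coincide. ∎

**Theorem 4.6 (Normal Form at an Undesirable Equilibrium).** *Let $h\in C^2$, and suppose one of the following holds:*

- *(a) $x_*$ is strictly regular and $\rho(\alpha)>0$;*
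- *(b) $x_*$ is strictly regular and $DF(0)$ has no eigenvalue on the imaginary axis;*
- *(c) $x_*$ is regular and $\rho(\alpha)>\max_J\|A_J\|$.*

*Then (2) is locally conjugate at $x_*$ to*
$$\dot y=F(y),\qquad\dot z=-\alpha(z),\qquad z\ge0. \tag{6}$$
*The conjugacy has $z$-component $h$, and on $\partial\mathcal S$ its $y$-component is $E^\top(x-x_*)$.*

*Proof.* In case (a), let $B=DF(0)$ and choose $\gamma\in(0,\rho(\alpha))$ so that $B+\gamma I$ has no eigenvalue on the imaginary axis. In case (b), let $B=DF(0)$ and $\gamma=0$. In both cases choose $0<L<1/\kappa(B+\gamma I)$. In case (c), let $B=0$ and choose $\max_J\|A_J\|<L<\gamma<\rho(\alpha)$. Then $L\kappa(\gamma I)=L/\gamma<1$.

Take $r$ from Lemma 4.3, and let $\Pi$ be the projection onto the ball $\|y\|\le r$. Since $\Pi$ is $1$-Lipschitz, $Q(y,z)=Y(\Pi y,z)-B\Pi y$ satisfies the hypotheses of Lemma 4.5. Near the origin, the two systems of that lemma are (3) and (6). ∎

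Conditions (a) and (c) allow $x_*$ to be nonhyperbolic and nonisolated. Condition (b) allows any $\alpha$, for instance $\alpha(s)=s^3$. Condition (c) covers closed loops that have no Jacobian at $x_*$.

**Corollary 4.7 (Independence of the Local Phase Portrait).** *Let $(h_1,\alpha_1)$ and $(h_2,\alpha_2)$ each satisfy the hypotheses of Theorem 4.6.*

1. *The equilibrium $x_*$ is stable for both pairs or for neither.*
2. *Suppose the integrals $\int_0^1ds/\alpha_i(s)$ are both finite or both infinite. This holds if $\alpha_1=\alpha_2$, or if both are locally Lipschitz. Then the two closed loops are locally conjugate at $x_*$ by a homeomorphism that fixes $\partial\mathcal S$ pointwise.*
3. *If, in addition, both closed loops are locally Lipschitz on $\mathcal S$, then the set of all initial states that converge to $x_*$ is meagre for both or for neither.*

*Proof.* The origin is stable for (6) exactly when it is stable for $\dot y=F(y)$, which proves (1).

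For (2), let $\tau_i=\tau_{\alpha_i}$ if the integrals are infinite, and $\tau_i(z)=\int_0^zds/\alpha_i(s)$ if they are finite. The map $\tau_2^{-1}\circ\tau_1$, extended by $0\mapsto0$, locally conjugates the two $z$-equations. Compose it with the two normal forms.

For (3), let $U_1\to U_2$ be the conjugacy, and let $W_i$ be the set of points whose forward orbit stays in $U_i$ and converges to $x_*$. The conjugacy maps $W_1$ onto $W_2$, so both are meagre or neither is. The full set of converging states is the union of the preimages of $W_i$ under the time-$j$ maps, $j=0,1,\dots$. After a locally Lipschitz extension of the vector field, these maps are homeomorphisms between open subsets of $\mathbb R^n$. The union is therefore meagre exactly when $W_i$ is. ∎

## 5 Case of Safety Filters: Exact Conditions on the Class-K Function

We now ask whether $\rho(\alpha)>0$ is needed. In the plane, stability is already determined under a weaker condition.

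**Proposition 5.1 (Planar Systems).** *Let $n=2$, let $x_*$ be regular, and let $h$ and $F$ be $C^2$. If $\liminf_{s\downarrow0}\alpha(s)/s^{3/2}>0$, then $x_*$ is stable for (2) if and only if it is stable for the boundary system.*

*Proof.* Necessity is immediate. Assume that $0$ is stable for $\dot y=F(y)$. Since $z$ is nonincreasing, it suffices to bound $y$. We find arbitrarily small $b>0$ such that solutions starting close enough to the origin satisfy $y\le b$ while they remain in the chart. The lower bound is symmetric, and the two bounds together keep solutions in the chart.

If $F(b)<0$ for arbitrarily small $b>0$, then $Y(b,z)<0$ for small $z$, and we are done.

Otherwise $F\ge0$ on some interval $(0,b_0)$, and stability forces a sequence of zeros $b_j\downarrow0$. These are minima, so $F'(b_j)=0$, and Rolle's theorem gives $F''(0)=0$. Let $\alpha(z)\ge cz^{3/2}$ for small $z\ge0$. Take $C$ from Lemma 4.3(1), and put $M=4(C+2)/c$. For $b=b_j$ small enough, Taylor's formula at $b$ gives
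$$F(y)\le(b-y)^2/M^2\qquad(0\le y\le b).$$
On the curve $y+M\sqrt z=b$, for small $z>0$, we therefore have
$$\frac d{dt}\big(y+M\sqrt z\big)\le z+Cz+C\alpha(z)-\frac{M\alpha(z)}{2\sqrt z}\le(C+1)z-\frac{M\alpha(z)}{4\sqrt z}\le-z<0.$$
So $y+M\sqrt z<b$ persists while $z>0$. If $z$ reaches zero, then $y\le b$ at that time, and afterwards $y$ cannot cross the equilibrium $b$ of $F$. ∎

All our counterexamples have the same form. Write $x=(y,w)\in\mathbb R^{n-1}\times\mathbb R$, and take the safety filter with
$$\mathcal S=\{w\ge0\},\quad f=(F(y),-1),\quad g=G=I,\quad h_1=w,\quad h_2=e^{\phi(y)}w, \tag{7}$$
where $F$ and $\phi$ are smooth and $F(0)=0$. Since $\nabla h_i$ never vanishes, both $(h_i,\alpha)$ are strict for every $\alpha$. The origin is an undesirable equilibrium with boundary field $F$.

Under $h_1$, the closed loop is $\dot y=F(y)$, $\dot w=\max\{-1,-\alpha(w)\}$. So the origin is stable whenever it is stable for $F$.

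Under $h_2$, put $z=h_2$. The correction is parallel to $(w\nabla\phi,1)$, and solving the active constraint gives
$$\dot y=F(y)+\mu w\nabla\phi(y),\qquad\dot z=-\alpha(z),\qquad\mu=\frac{1-w\nabla\phi^\top F-e^{-\phi}\alpha(z)}{1+w^2\|\nabla\phi\|^2}. \tag{8}$$
This is valid when $\mu>0$. For $y$ in a compact set and $z$ small, $\mu$ is close to $1$, so (8) holds and $\mu w$ lies between two positive constant multiples of $z$.

Changing the CBF thus adds a tangential forcing of order $z$. The next lemma shows that such a forcing can carry a solution along a chain of saddles in time $O(\log(1/z))$.

For an integer $N\ge1$, let $\Sigma_N\subset\mathbb R^2$ be the staircase from $(-N\pi,-N\pi)$ to $(0,0)$ with directed edges
$$(j\pi,j\pi)\to((j+1)\pi,j\pi)\to((j+1)\pi,(j+1)\pi),\qquad -N\le j<0.$$
Consider continuous functions $a_1,a_2$ on $\mathbb R^2$ with two properties.

- **(S1)** On each closed edge along which $\theta_i$ runs over $[j\pi,(j+1)\pi]$, we have $(-1)^ja_i>0$.
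- **(S2)** At each vertex, $|a_{\rm in}|>3|a_{\rm out}|$, where "in" and "out" index the coordinates that vary along the incoming and outgoing edges.

We require both properties on the infinite staircase, $j\in\mathbb Z$.

**Lemma 5.2 (Passage along a Staircase).** *Assume (S1) and (S2), and fix $N$ and $C_0\ge1$. There are $\beta,T,\varepsilon_0>0$ with the following property for $0<\varepsilon<\varepsilon_0$. Suppose that on $[0,t_1]$*
$$\dot\theta_i=(a_i(\theta)+d_i(t))\sin\theta_i+b_i(t),\qquad\theta(0)=(-N\pi,-N\pi),$$
*with continuous $d_i,b_i$ satisfying $|d_i|\le\beta$ and $\varepsilon^2/C_0\le b_i\le C_0\varepsilon$. If $\|\theta\|\ge1$ throughout, then $t_1<T\log(1/\varepsilon)$ and $\theta$ stays within distance $1/2$ of $\Sigma_N$.*

*Proof.* Below, $c$ and $C$ are positive constants that may change from line to line but do not depend on $\varepsilon$. At a vertex, let $\xi$ and $\eta$ be the offsets of the outgoing and incoming coordinates from their values at that vertex.

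By (S1), (S2) and continuity, we can fix $\beta<1/4$ so that two statements hold for every vertex and edge of $\Sigma_N$. First, in the box $|\xi|,|\eta|\le\beta$,
$$\dot\xi=\lambda(t)\xi+b_{\rm out},\qquad\dot\eta=-k(t)\eta+b_{\rm in},$$
where $0<\lambda_-\le\lambda(t)\le\lambda_+$ and $3\lambda_+\le k(t)\le k_+$, with bounds depending on the vertex. Second, $\dot\xi\ge c$ in the strip $\beta\le\xi\le\pi-\beta$, $|\eta|\le\beta$.

We show by induction that, as long as it is defined, the solution visits each successive box at a point with
$$0\le\xi\le C\varepsilon,\qquad-\beta\le\eta\le0. \tag{9}$$
This holds initially. Suppose it holds at some vertex, and reset time to zero. In the box, variation of constants gives
$$c\varepsilon^2(e^{\lambda_-t}-1)\le\xi(t)\le C\varepsilon e^{\lambda_+t},$$
$$-\beta e^{-3\lambda_+t}+c\varepsilon^2(1-e^{-k_+t})\le\eta(t)\le C\varepsilon.$$
So the solution leaves the box through $\xi=\beta$, at a time $t_e\le C\log(1/\varepsilon)$ that satisfies $e^{-\lambda_+t_e}\le C\varepsilon$. For small $\varepsilon$ it follows that
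$$0<c\varepsilon^2-C\varepsilon^3\le\eta(t_e)\le C\varepsilon.$$

The solution then spends a bounded time in the strip. There $\eta$ stays positive, because $\dot\eta>0$ when $\eta=0$. It also stays below $C\varepsilon$, by Gronwall's inequality. Hence the solution reaches $\xi=\pi-\beta$. At the next vertex the two coordinates exchange roles, so (9) holds there.

There are $2N$ edges, and each takes time at most $C\log(1/\varepsilon)$. At the last vertex, (9) gives $\|\theta\|<1$, so $t_1$ comes before the arrival there. ∎

**Proposition 5.3 (Changing the CBF Can Destroy Stability).** *For each $n\ge2$ there are $C^\infty$ functions $F$ and $\phi$, independent of $\alpha$, such that the origin in (7) is stable under $(h_1,\alpha)$ for every $\alpha$, but unstable under $(h_2,\alpha)$ whenever*

- *$n=2$ and $\liminf_{s\downarrow0}\alpha(s)/s^{3/2}=0$, or*
- *$n\ge3$ and $\rho(\alpha)=0$.*

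*For $n\ge5$, the functions $f$, $h_1$ and $h_2$ can be taken to be polynomials of degree at most three.*

*Proof.* It suffices to treat $n=2,3,5$. Other dimensions follow by adding coordinates on which $F$ and $\phi$ do not depend, with the corresponding components of $F$ equal to zero.

*Dimension two.* Let $\phi(y)=y$. Let $F(y)=e^{-1/y}\sin^2(\log y)$ for $y>0$, and $F(y)=0$ for $y\le0$. The zeros of $F$ accumulate at $0$ from both sides, so $0$ is stable for $F$.

Fix $b\in(0,1)$, and start (8) at $y=b$, $z=s$ with $s$ small. The inequality $z\ge s/2$ holds for a time at least $s/(2\alpha(s))$. During this time, $\dot y\ge F(y)+cs$ as long as $y\le1$. On $[b,1]$, $F$ has finitely many zeros, each of order two, so
$$\int_b^1\frac{dy}{F(y)+cs}\le C_b\,s^{-1/2}.$$
By hypothesis, there are arbitrarily small $s$ with $s/(2\alpha(s))>C_bs^{-1/2}$. For these $s$ the solution reaches $y=1$. As $b$ is arbitrary, the origin is unstable.

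*Dimension three.* Let $\phi=y_1+y_2$. On the open positive quadrant, put $\theta_i=\log y_i$ and $\chi=\exp(-1/y_1-1/y_2)$, and define
$$a_1=\chi\,(3\cos\theta_2-2\cos\theta_1),\qquad a_2=-\chi\,(3\cos\theta_1+2\cos\theta_2),\qquad F_i=y_ia_i\sin\theta_i.$$
Set $F=0$ elsewhere. The factor $\chi$ makes all derivatives vanish at the boundary of the quadrant, so $F$ is $C^\infty$. The squares $|y_1|,|y_2|\le e^{-j\pi}$ are invariant, so $0$ is stable for $F$. On each edge of the staircase $(-1)^ja_i\ge\chi$, and at each vertex $|a_{\rm in}|=5|a_{\rm out}|$. Thus (S1) and (S2) hold.

In these coordinates, (8) reads $\dot\theta_i=a_i\sin\theta_i+b_i$ with $b_i=\mu w/y_i$. Fix $N$. There is $C_0$ such that $z/C_0\le b_i\le C_0z$ whenever $z$ is small and $\operatorname{dist}(\theta,\Sigma_N)\le1$. Take $T$ from Lemma 5.2, and then a small $\varepsilon$ from Lemma 2.2(2).

Start at $\theta=(-N\pi,-N\pi)$, $z=\varepsilon$. Let $t_1$ be the first time at which
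$$\|\theta\|=1,\qquad\text{or}\qquad\operatorname{dist}(\theta,\Sigma_N)=1,\qquad\text{or}\qquad t=T\log(1/\varepsilon).$$
The solution stays in a compact set until then, so it exists on $[0,t_1]$. By the choice of $\varepsilon$, we have $\varepsilon^2\le z\le\varepsilon$ on this interval. Lemma 5.2 excludes the last two alternatives. So a solution starting at $y_1=y_2=e^{-N\pi}$, with arbitrarily small $z$, reaches $y_1\ge e^{-1}$. As $N$ is arbitrary, the origin is unstable.

*Dimension five.* Identify $y$ with $(\zeta_1,\zeta_2)\in\mathbb C^2$, and write $\zeta_i=R_ie^{\mathrm i\theta_i}$. Define the cubic field $F_i=(\frac1{10}+\mathrm i)\,\Omega_i\zeta_i$, where
$$\Omega_1=\operatorname{Im}\zeta_1\,(3\operatorname{Re}\zeta_2-2\operatorname{Re}\zeta_1),\qquad\Omega_2=-\operatorname{Im}\zeta_2\,(3\operatorname{Re}\zeta_1+2\operatorname{Re}\zeta_2).$$
Let
$$e^{\phi}=1+\sum_i(\operatorname{Re}\zeta_i+\operatorname{Im}\zeta_i)^2=1+\sum_iR_i^2(1+\sin2\theta_i).$$

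Under $F$, a real $\zeta_i$ stays constant. A nonreal $\zeta_i$ stays in its open half-plane and conserves $D_i=\log R_i-\theta_i/10$. Hence $R_i(t)\le e^{\pi/10}R_i(0)$, and $0$ is stable for $F$.

Define
$$a_1=R_1(3R_2\cos\theta_2-2R_1\cos\theta_1),\qquad a_2=-R_2(3R_1\cos\theta_1+2R_2\cos\theta_2),$$
evaluated at $R_i=e^{\theta_i/10}$. On the staircase, $1\le R_1/R_2\le\varrho:=e^{\pi/10}<3/2$, which gives (S1). At the vertices, $|a_{\rm in}|/|a_{\rm out}|$ equals $5$ or $\varrho(3+2\varrho)/(3\varrho-2)$. The latter exceeds $3$ because $2\varrho^2-6\varrho+6>0$. This gives (S2).

With $b=2\mu we^{-\phi}$, system (8) yields
$$\dot\theta_i=\Omega_i+b-2b\sin^2\theta_i,\qquad|\dot D_i|\le3b.$$
Fix $N$, and choose $C_0$ with $z/C_0\le b\le C_0z$ for small $z$, $\operatorname{dist}(\theta,\Sigma_N)\le1$ and $|D_i|\le1$. Choose $T$, $\varepsilon$, $\theta(0)$ and $z(0)$ as before, and let $D_i(0)=0$. Add $\max_i|D_i|=1$ to the events defining $t_1$.

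On $[0,t_1]$ we have $|D_i|\le3C_0T\varepsilon\log(1/\varepsilon)$. For small $\varepsilon$, this excludes the new event. It also shows that the $\theta$-equation has the form required in Lemma 5.2, with $b_i=b$ and $d_i=O(\varepsilon\log(1/\varepsilon))$. So a solution starting at $R_1=R_2=e^{-N\pi/10}$ reaches $\|\theta\|=1$, where $R_1\ge e^{-2}$. The origin is unstable. ∎

The two CBFs in these examples are equivalent in the sense of [1], by Lemma 2.1. For differentiable $\alpha$, the two Jacobians have the same spectrum, by Corollary 4.4. Equality of spectra therefore cannot be strengthened to equality of stability without a condition on $\alpha$. We can now state the exact condition.

**Theorem 5.4 (Exact Conditions for Independence).** *Fix $n\ge2$ and an extended class-$\mathcal K_\infty$ function $\alpha$. Consider all safety filters on $\mathbb R^n$ with $C^\infty$ data $f,g,G$, all $C^\infty$ functions $h_1,h_2$ such that $(h_1,\alpha)$ and $(h_2,\alpha)$ are strict pairs for the same safe set, and all their undesirable equilibria.*

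1. *If $n\ge3$, the following are equivalent:*
   - *(i) $\rho(\alpha)>0$, that is, $\int_s^1dz/\alpha(z)=O(\log(1/s))$ as $s\downarrow0$;*
   - *(ii) in every case, the two closed loops are locally conjugate at the equilibrium;*
   - *(iii) in every case, the equilibrium is stable for both closed loops or for neither.*
2. *If $n=2$, then (iii) holds if and only if $\liminf_{s\downarrow0}\alpha(s)/s^{3/2}>0$.*

*When (iii) holds, the equilibrium is stable exactly when it is stable for the boundary system. Its stability is therefore the same for all such $\alpha$.*

*Proof.* Undesirable equilibria of safety filters are strictly regular. For $n\ge3$, (i) implies (ii) by Corollary 4.7, (ii) implies (iii) because conjugacy preserves stability, and (iii) implies (i) by Proposition 5.3.

For $n=2$, smooth data make $F$ smooth, by the implicit function argument of Lemma 4.3. Apply Propositions 5.1 and 5.3. The final assertion follows from Theorem 4.6 and Proposition 5.1. ∎

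For $\alpha(s)=\operatorname{sign}(s)|s|^p$ with $p>0$, property (iii) holds exactly when $p\le3/2$ in the plane, and exactly when $p\le1$ in higher dimensions. For differentiable $\alpha$ and $n\ge3$, the condition is $\alpha'(0)>0$.

## 6 Example with an Input Constraint

This example shows that strict complementarity cannot be dropped from Theorem 4.6(a), and that the strict inequality in Theorem 4.6(c) cannot be relaxed to a weak one.

Let $\dot x=u$ with $x=(y,w)\in\mathbb R^2$ and $\mathcal S=\{w\ge0\}$. Take
$$\ell=\tfrac12\|u-(-y,-1)\|^2,\qquad\ell_1=y-u_1,\qquad\alpha(s)=s,$$
and compare $h_1=w$ with $h_2=e^yw$. Assumption 2 holds for both, since $u_2$ can be taken large. The origin is a regular undesirable equilibrium, at which $\ell_1$ is active with zero multiplier. The boundary field is $F(y)=|y|$ and $A_J=\pm1$. Hence $\rho(\alpha)=\max_J\|A_J\|=1$.

Under $h_1$, the closed loop is $\dot y=|y|$, $\dot w=\max\{-1,-w\}$. The whole quadrant $y\le0$, $w\ge0$ converges monotonically to the origin.

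Under $h_2$, the optimality conditions give
$$\dot y=\max\{y,-y+\mu w\},\qquad\dot w=-1+\mu,$$
where $\mu\to1$ at the origin by continuity. Suppose a solution with $w(0)>0$ converges to the origin. Then $z=h_2$ stays positive, because $\dot z\ge-z$. For large $t$, Lemma 4.1 gives $z=ce^{-t}$ with $c>0$, and also $\mu w\ge z/2$. Hence $\frac d{dt}(e^ty)\ge c/2$, so $y$ becomes positive. From then on $\dot y\ge y$, which contradicts convergence.

The equilibrium thus attracts an open set of states under $h_1$ and no interior state under $h_2$. The two closed loops are not locally conjugate, although the data are smooth and $\alpha$ is linear.

## 7 Conclusions

For strongly convex, strictly feasible CBF-based controllers, asymptotic stability of an undesirable equilibrium is decided on the boundary of the safe set, whatever the pair. With $C^2$ barriers, strict regularity and exponential decay, the boundary dynamics and the scalar equation $\dot z=-\alpha(z)$ determine the whole local phase portrait. For smooth safety filters, exponential decay is exactly what makes Lyapunov stability of undesirable equilibria independent of the CBF in dimension at least three. In the plane, the threshold is $s^{3/2}$.

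We have not determined the exact condition for conjugacy in the plane. Corners formed by several CBFs, and desirable equilibria that lie on the boundary, are also outside the scope of these results.
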